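# How much optional observations can inflate α: the exact worst case for monotone tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tests with a second order stochastic expansion and a non-lattice linear term, Mattner showed that $k$ optional observations after $n$ planned ones inflate the level $\alpha$ by a fraction of about $2h(\alpha)\sqrt{k/n}$. We assume only that the test statistic is a stochastically monotone functional of the empirical law. For every null law on the line, the worst inflation is then asymptotically $2h(\alpha)C_k/\sqrt n$, apart from an unavoidable rounding term. The constant $C_k$ is explicit, and $C_k^2$ ranges from $k$ for binary observations to $\frac12k\log k$ for continuous ones.

On an arbitrary partially ordered sample space, the same constant determines, up to an absolute factor, the worst inflation that no choice of the interim tests can avoid. The square root law in $k$ holds up to a factor $(\log k)^{d/2}$ for $d$ independent coordinates. It fails by a power of $k$ for the uniform law on a disc.

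## 1. Main results and examples

### 1.1. Introduction and main results

Let $X_1,X_2,\ldots$ be independent with a law $P$ belonging to the hypothesis, and let $\psi_m\in\{0,1\}$ be a level $\alpha$ test based on $X_1,\ldots,X_m$. An experimenter who looks at each sample size from $n$ to $N:=n+k$, and stops at the first rejection, has error probability and relative level inflation
$$\alpha_{n,k}:=\mathbb P\Big(\max_{n\le m\le N}\psi_m=1\Big),\qquad \rho_{n,k}:=\frac{\alpha_{n,k}}\alpha-1 .$$
Feller [6] drew attention to this practice, and Robbins [14] asked for evaluations of $\alpha_{n,k}$ or bounds on it. With $\Phi,\varphi$ the standard normal distribution function and density, put
$$z:=\Phi^{-1}(1-\alpha),\qquad h(\alpha):=\frac{\varphi(z)}{\alpha\sqrt{2\pi}} .$$
Mattner [11] proved
$$\rho_{n,k}\sim2h(\alpha)\sqrt{k/n}\qquad(k\to\infty,\ k/n\to0),\tag{1}$$
together with a formula for bounded $k$. His test statistics are sums of independent non-lattice variables with third moments, perturbed by smaller linear and quadratic terms. This leaves open how large the inflation can be for discrete data, or for statistics that are not approximately linear.

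We answer this for one-sided tests, that is, tests for which larger observations never weaken the evidence. Throughout, tests and functionals are measurable. They may depend on one auxiliary random element $\omega$, drawn once and independently of the data.

Let the sample space be partially ordered. A measurable set $U$ is an *upper set* if $x\in U$ and $x\le y$ imply $y\in U$. We assume $0<P(U)<1$ for some upper set. Put
$$v(t):=t(1-t),\qquad \mu_k(t):=\min\big\{kv(t),\sqrt{kv(t)}\big\},$$
$$C_k:=\inf\big\{\|g\|_{L^2(P)}:\ \operatorname{Cov}_P(g,1_U)\ge\mu_k(P(U))\text{ for all upper sets }U\big\},\tag{2}$$
with $\inf\emptyset=\infty$.

We first consider real observations. A real functional $T$ on the finitely supported laws is *monotone* if, for every $\omega$, it is nondecreasing in the stochastic order. This is one of the axioms for location functionals of Bickel and Lehmann [2]. Let $F_m$ be the empirical law of $X_1,\ldots,X_m$. Obtain $F_n^\uparrow$ from $F_n$ by replacing the smallest observation by a copy of the largest, and $F_n^\downarrow$ by the opposite replacement. The *rounding term* is
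$$\delta_n:=\sup_{c\in\mathbb R}\ \mathbb P\big(T(F_n^\downarrow)\le c<T(F_n^\uparrow)\big).$$
It does not depend on $k$.

**Theorem 1.1.** *Let $P$ be any nondegenerate law on $\mathbb R$, let $\alpha\in(0,1)$, and let $k\to\infty$ and $C_k/\sqrt n\to0$.*

*(a) Uniformly over all monotone functionals $T$ and all tests $\psi_m=1\{T(F_m)>c_m\}$ with $\mathbb P(\psi_m=1)\le\alpha$ for $n\le m\le N$,*
$$\rho_{n,k}\le(1+o(1))\Big(2h(\alpha)\frac{C_k}{\sqrt n}+\frac{\delta_n}\alpha\Big).$$

*(b) There are such tests, with $T$ depending on $n$, $k$ and $\omega$, for which all levels equal $\alpha$, $\delta_n=o(C_k/\sqrt n)$, and*
$$\rho_{n,k}\sim2h(\alpha)\frac{C_k}{\sqrt n}.$$

So the worst case is obtained by replacing $\sqrt k$ in (1) by $C_k$. If $P$ has a smallest and a largest possible value, both atoms, then $\delta_n$ is negligible for every $T$. In general it cannot be omitted. See Examples 1.3.1 and 1.3.2.

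**Lemma 1.1.** *(a) With the supremum over finite families of upper sets $U_j$ and weights $a_j>0$ for which the denominator is positive,*
$$C_k=\sup\frac{\sum_ja_j\mu_k(P(U_j))}{\operatorname{sd}_P\big(\sum_ja_j1_{U_j}\big)}.$$

*(b) For a law on $\mathbb R$ with distribution function $F$, let $\mathcal T:=\{F(x),F(x-):x\in\mathbb R\}\cap(0,1)$. Let $G_k$ equal $\mu_k$ on $\mathcal T\cup\{0,1\}$ and be linear on the complementary intervals. Then*
$$C_k^2=\int_0^1G_k'(t)^2\,dt\le k\big(1+\tfrac12\log k\big).$$
*If $F$ is continuous, then $C_k^2\sim\frac12k\log k$.*

*(c) On $\mathbb R^d$ with the coordinatewise order and independent continuous coordinates, $C_k^2\asymp k\log^d(2k)$, with constants depending only on $d$.*

*(d) For the uniform law on the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, with the same order, $\liminf_k C_k/k^{1-1/(2d)}>0$.*

For continuous real observations, the worst inflation in Theorem 1.1 is therefore $h(\alpha)\sqrt{2k\log k/n}$.

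Our second theorem allows any ordered sample space, and the tests need not come from a common functional. Unrelated tests can obviously produce a large inflation, so we separate that effect from the rest. For $\gamma\in(0,1)$ let
$$\pi_m:=\mathbb P(\psi_N=1\mid\omega,X_1,\ldots,X_m),\qquad V:=\mathbb E\,\pi_n(1-\pi_n),$$
$$\varepsilon_\gamma:=\mathbb P(\psi_m=1\text{ and }\pi_m<\gamma\text{ for some }m\in\{n,\ldots,N\}).$$
Thus $\varepsilon_\gamma$ is the probability of an interim rejection that is unlikely to be confirmed, whereas $V$ depends on the last test alone. A test is *monotone* if, for every $\omega$, it is symmetric in the observations and nondecreasing in each of them.

**Theorem 1.2.** *Let $P$ be a law on any partially ordered space, let $n,k\ge1$, and let $\mathbb P(\psi_N=1)=\alpha\in(0,1)$.*

*(a) For arbitrary tests,*
$$(1-\gamma)\varepsilon_\gamma\le\alpha_{n,k}-\alpha\le V/\gamma+\varepsilon_\gamma .$$
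*If also $\mathbb P(\psi_n=1)=\alpha$, then $\alpha_{n,k}-\alpha\ge V/2$.*

*(b) If $\psi_N$ is monotone, then $V\le\sqrt{\alpha(1-\alpha)}\;C_k/\sqrt{n+k}$.*

*(c) Let $V^*_{n,k}$ be the supremum of $V$ over all monotone $\psi_N$ of exact level $\alpha$. For every $k$, and also when $C_k=\infty$,*
$$\frac{\varphi(z)}{\sqrt7}\,C_k\le\liminf_{n\to\infty}\sqrt n\,V^*_{n,k}\le\limsup_{n\to\infty}\sqrt n\,V^*_{n,k}\le\varphi(z)\,C_k .$$

For tests of exact level, $\alpha_{n,k}-\alpha$ is thus of the order of $V+\varepsilon_{1/2}$. No choice of the interim tests removes the contribution of $V$, and its worst case is measured by $C_k$. For the uniform law on a disc, this is at least of order $k^{3/4}/\sqrt n$.

The two theorems and Lemma 1.1 are proved in Subsections 2.3, 2.4 and 2.5.

### 1.2. Various remarks

Refined approximations for repeated significance tests and for boundary crossing by random walks are given by Woodroofe and Takahashi [17], Siegmund [15], Keener [9], and Denisov, Tarasov and Wachtel [4]. Like [11], they treat statistics of a prescribed form. The stopping argument for Theorem 1.2(a) is classical and also yields the bound stated by Robbins; see Example 1.3.3.

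The number $2V$ is the probability that $\psi_N$ changes when $k$ observations are drawn afresh. It is a noise sensitivity in the sense of Benjamini, Kalai and Schramm [1]. Peres [13] proved a square root law for weighted majorities of bits. Monotone functions without symmetry can be far more sensitive; see Mossel and O'Donnell [12]. In proving Theorem 1.2(b) we use the idea of bounding noise sensitivity by a surface measure, as in Ledoux [10] and in Eldan, Kindler, Lifshitz and Minzer [5].

Our extremal statistics combine Talagrand's random increasing sets [16] with de Haan's Poisson construction of max-stable processes [3]. A related logarithm arises from concave majorants of empirical distribution functions in Groeneboom and Pyke [8].

We do not determine the exact constant in Theorem 1.2(c), and Theorem 1.1 does not cover bounded $k$.

### 1.3. Examples

#### 1.3.1. Ordinal and winsorized data

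Suppose that $P$ has atoms at both ends of its support, with masses $p_-,p_+$ and sample counts $\nu_-,\nu_+$. Up to an exponentially small error, the law of $F_n^\uparrow$ has density $p_-\nu_+/(p_+(\nu_-+1))$ with respect to that of $F_n$. The total variation distance is therefore $O(n^{-1/2})$, and likewise for $F_n^\downarrow$. So $\delta_n=O(n^{-1/2})$ uniformly in $T$, and
$$\sup\rho_{n,k}\sim2h(\alpha)C_k/\sqrt n,$$
with the supremum over *all* level $\alpha$ tests based on monotone functionals.

For large $k$, Lemma 1.1(b) gives $C_k^2=k$ for binary observations, and $C_k^2=4k/3$ for three equally likely values. For a continuous law winsorized at its $p$- and $(1-p)$-quantiles it gives
$$C_k^2=k\Big(1+\tfrac12\log\frac{1-p}p\Big).$$
With $p=0.05$, the worst monotone functional exceeds (1) by a factor of about $1.57$.

#### 1.3.2. The rounding term

For the one-sided Kolmogorov and Wilcoxon functionals, and for bounded increasing scores, $T(F_n^\uparrow)-T(F_n^\downarrow)=O(1/n)$. A Berry–Esseen bound with a bounded limit density then makes $\delta_n$ negligible.

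In contrast, let $P$ be continuous and $T(F):=F^{-1}(1/n)$. Then $T(F_n)$ is the smallest of $n$ observations, while $T(F_{n+1})$ is the second smallest of $n+1$. At exact level $\alpha$, the Poisson limit for extremes shows that $\rho_{n,1}$ stays away from zero.

#### 1.3.3. Sums without moments

Let $S_m=X_1+\dots+X_m$ for an arbitrary law on $\mathbb R$, and let $\psi_m=1\{S_m>c_m\}$. Then $\varepsilon_\gamma=0$ whenever $\gamma\le\min_{n\le m<N}\mathbb P(S_{N-m}\ge c_N-c_m)$. The classical conclusion is $\alpha_{n,k}\le\alpha/\gamma$. For the Gauss test this is Robbins' bound, which tends to $2\alpha$ as $k/n\to0$. Theorem 1.2 gives, for all $n$ and $k$,
$$\alpha_{n,k}\le\alpha+\frac1\gamma\sqrt{\alpha(1-\alpha)\,\frac{k(1+\frac12\log k)}{n+k}} .$$

## 2. Auxiliary results and proofs

The letter $C$ without an index denotes absolute constants. Let $I:=\varphi\circ\Phi^{-1}$, a concave function on $[0,1]$ with $I(\alpha)=\varphi(z)$. If a random variable $S$ is within $L^1$-Wasserstein distance $\epsilon$ of $\mathrm N(0,\sigma^2)$, then coupling and the Neyman–Pearson lemma give
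$$\mathbb E\,uS\le\sigma I(\mathbb Eu)+\epsilon\qquad\text{for every random variable }u\in[0,1].\tag{3}$$
If $S$ has variance $\sigma^2$ and is a sum of independent centred variables bounded in absolute value by $b$, we may take $\epsilon=b$, by the mean central limit theorem [7].

### 2.1. The main lemma

We shall dominate all the samples of sizes $n,\ldots,N$ by one modified sample of size $n$. The following lemma says that the effect of the modification on any rejection probability is almost linear. This will allow us to average over the optional observations before estimating.

Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $(0,1)$, and let $\xi$ be the unordered sample of the first $n$. Fix $\eta\in(0,1/10]$. For $j\in\mathbb Z$ put
$$t_j:=\frac1{1+e^{-j\eta}},\quad I_j:=(t_{j-1},t_j],\quad p_j:=t_j-t_{j-1},\quad W_j:=[t_{j-1},t_{j+1}],\quad v_j:=v(t_j).$$
Then $p_j\asymp\eta v_j$. On $W_j$, the ratios $t/t_j$, $(1-t)/(1-t_j)$ and $v(t)/v_j$ lie in $[e^{-\eta},e^\eta]$.

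For a real sequence $A=(A_j)$ tending to zero at $\pm\infty$, put
$$\Delta_j:=A_{j-1}-A_j,\qquad\|A\|^2:=\sum_j\frac{\Delta_j^2}{p_j},\qquad S_A:=\frac1n\sum_{i=1}^n\sum_j\frac{\Delta_j}{p_j}1_{I_j}(\xi_i).$$
When the norm is finite,
$$\mathbb ES_A=0,\qquad\mathbb ES_A^2=\frac{\|A\|^2}n,\qquad\|A\|^2\le\frac C\eta\sum_j\frac{A_j^2}{v_j}.\tag{4}$$

Now let $A$ be integer-valued and finitely supported. Define a sample $\xi^A$ of size $n$ as follows. If $\Delta_j>0$, add $\Delta_j$ independent uniform points of $I_j$ to $\xi$. If $\Delta_j<0$, delete $|\Delta_j|$ randomly chosen sample points from $I_j$. If some cell has too few points, $\xi^A$ is undefined, and functions of it are read as zero.

**Lemma 2.1.** *For every $[0,1]$-valued function $u$ of an unordered sample, and with $s:=\|A\|/\sqrt n$,*
$$\mathbb P(\xi^A\text{ undefined})+\big|\mathbb Eu(\xi^A)-\mathbb Eu(\xi)-\mathbb Eu(\xi)S_A\big|\le C\min\{s,s^2\}.$$

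*Proof.* For $s>1/2$ this follows from (4), so let $s\le1/2$. Only indices with $\Delta_j\ne0$ matter. Let $\nu_j$ be the number of points of $\xi$ in $I_j$, and put
$$\lambda_j:=np_j,\qquad s_j:=\frac{|\Delta_j|}{\sqrt{\lambda_j}},\qquad\zeta_j:=\frac{\nu_j-\lambda_j}{\sqrt{\lambda_j}},\qquad S_j:=\frac{\Delta_j\zeta_j}{\sqrt{\lambda_j}}.$$
Then $\sum s_j^2=s^2$, $\sum S_j=S_A$, $1/\lambda_j\le s_j^2$ and $|\Delta_j|\le\lambda_j/4$. By Chebyshev's inequality, $\xi^A$ is undefined with probability at most $Cs^2$.

Given the cell counts, the points of either sample are independent and uniform within the cells. Since $\sum\Delta_j=0$, the possibly defective law of $\xi^A$ has density $\prod L_j$ with respect to that of $\xi$, where
$$L_j:=\frac{\nu_j!}{(\nu_j-\Delta_j)!}\,\lambda_j^{-\Delta_j}\,1\{\nu_j\ge\Delta_j\}.$$
It remains to prove $\mathbb E|\prod L_j-1-S_A|\le Cs^2$.

Suppose first that the $\nu_j$ are independent Poisson variables with means $\lambda_j$. Each exponential moment of $|\zeta_j|$ is then bounded uniformly in $j$. On $\{|\nu_j-\lambda_j|\le\lambda_j/2\}$, expanding the logarithms of the $|\Delta_j|$ factors of $L_j$ gives
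$$|\log L_j-S_j|\le Cs_j^2(1+\zeta_j^2),\qquad|\log L_j|\le Cs_j(1+|\zeta_j|).$$
The complementary event has probability at most $2e^{-\lambda_j/10}$. We always have $L_j\le e^{s_j|\zeta_j|}$ if $\Delta_j>0$, and $L_j\le\exp(\sqrt{\lambda_j}\log\lambda_j)$ if $\Delta_j<0$. So that event contributes at most $C/\lambda_j$ to the $L^2$ norm of $L_j-1-S_j$. Altogether,
$$\|L_j-1-S_j\|_2\le Cs_j^2 .$$
In particular, $|\mathbb EL_j-1|\le Cs_j^2$ and $\operatorname{Var}L_j\le Cs_j^2$. Write each $L_j$ as its mean plus a centred variable, and expand the product into orthogonal terms. For every index set $J$ this gives
$$\Big\|\prod_{j\in J}L_j-1-\sum_{j\in J}S_j\Big\|_2\le Cs^2 .\tag{5}$$

Now return to multinomial counts. The counts with $j\le0$ have a density with respect to their Poisson counterparts. If their total is $r$, it equals
$$\mathbb P(\mathrm{Poisson}(n/2)=n-r)\,/\,\mathbb P(\mathrm{Poisson}(n)=n)\le C.$$
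The same holds for the counts with $j>0$. So (5) remains true for the two corresponding products $L_-$ and $L_+$, and $\|L_\pm-1\|_2\le Cs$. The identity
$$L_-L_+-1=(L_--1)+(L_+-1)+(L_--1)(L_+-1)$$
and the Cauchy–Schwarz inequality finish the proof. $\square$

### 2.2. A random increasing function

Both lower bounds use a statistic which has nearly the law of a sum, but in which changes of different coordinates do not cancel. Put
$$q(x):=e^x\exp(-e^x),\qquad\tilde q(x):=(1+e^x)q(x).$$

**Lemma 2.2.** *There is a random nondecreasing function $\Psi:\mathbb R^J\to\mathbb R$ with the following properties for each $y\in\mathbb R^J$ and $L:=\sum_jy_j$. The variable $\Psi(y)-L$ is standard Gumbel. For $c\in\mathbb R$ and vectors $d^0=0,d^1,\ldots,d^k$,*
$$\mathbb P\Big(\Psi(y)\le c<\max_\ell\Psi(y+d^\ell)\Big)\ge q(L-c)\,\Xi-\tilde q(L-c)R^2,$$
*where $\Xi:=\sum_j\max_\ell d_j^\ell$ and $R:=\sum_j\max_\ell|d_j^\ell|$.*

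*Proof.* Take a Poisson process of points $(x,r)\in\mathbb R^J\times\mathbb R$ with intensity $\exp(\sum_jx_j-r)$. Let $\Psi(y)$ be the largest $r$ among the points with $x\le y$. Almost surely this is finite for all $y$. With $\lambda:=e^{L-c}$ we have $\mathbb P(\Psi(y)\le c)=e^{-\lambda}$.

For each $j$ choose $\ell$ maximizing $d_j^\ell$, and consider the region
$$r>c,\qquad y_j<x_j\le y_j+d_j^\ell,\qquad x_i\le y_i+\min\{d_i^\ell,0\}\quad(i\ne j).$$
These regions are disjoint from each other and from $\{x\le y\}$. Their total intensity is at least $\lambda\Xi e^{-R}$, and a point in any of them forces $\max_\ell\Psi(y+d^\ell)>c$. The probability in question is therefore at least $e^{-\lambda}(1-\exp(-\lambda\Xi e^{-R}))$. Now use $1-e^{-x}\ge x-x^2$, $e^{-R}\ge1-R$ and $0\le\Xi\le R$. $\square$

We shall apply this with random $L$. Suppose that $\sigma\to\infty$, $c/\sigma\to z$, and the Kolmogorov distance of $L$ from $\mathrm N(0,\sigma^2)$ is $o(1/\sigma)$. Then
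$$\mathbb Eq(L-c)\sim\varphi(z)/\sigma,\qquad\mathbb E\tilde q(L-c)=O(1/\sigma).\tag{6}$$
Indeed, both functions have bounded variation, so $L$ may be replaced by a normal variable. Both are integrable and $\int q=1$, so dominated convergence applies.

### 2.3. Proof of Theorem 1.1

**Preparations.** Write $X_i=F^{-1}(\xi_i)$ and $w:=C_k/\sqrt n$. Lemma 1.1(a), applied to a single set, gives $C_k^2\ge k$ for large $k$. Hence $k/n\le w^2$.

If $\mathcal T$ stays away from $0$ and $1$, put $\kappa:=\sqrt k$. Otherwise put $\kappa:=C_k/\sqrt k$. In both cases $\kappa\to\infty$. To see this in the second case, choose any finite number of points of $\mathcal T$ approaching an endpoint very rapidly. For large $k$, each gap between them contributes at least $k/2$ to $\int G_k'^2$.

Let $\mathcal T_0:=\{t\in\mathcal T:kv(t)\ge\kappa\}$. Let $G$ equal $\sqrt{kv}$ on $\mathcal T_0\cup\{0,1\}$ and be linear on the complementary intervals. Then $G$ is concave, and
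$$|G'|\le k/\sqrt\kappa,\qquad\|G'\|_2\le C_k,\qquad\|G'\|_2\sim C_k.\tag{7}$$
The first assertion follows by considering the two end slopes. The second holds because $G$ interpolates $G_k$. The third is clear in the first case, where eventually $\mathcal T_0=\mathcal T$. In the second case, $G(t)+\min\{kt,k(1-t),\kappa\}\ge\mu_k(t)$ on $\mathcal T$. So (13) below gives $C_k\le\|G'\|_2+\sqrt{2k\kappa}$, and $\sqrt{k\kappa}=o(C_k)$.

Let $K_m(t):=\#\{i\le m:\xi_i\le t\}$, and let $K_y$ be the corresponding counting function of any sample $y$. For $0\le\ell\le k$ and $m=n+\ell$, put
$$Y_\ell(t):=\sum_{i=n+1}^{m}\big(t-1\{\xi_i\le t\}\big),$$
$$D_\ell(t):=K_n(t)-\frac nmK_m(t)=\frac nmY_\ell(t)+\frac\ell m\big(K_n(t)-nt\big).\tag{8}$$
The invariance principle for triangular arrays and Doob's $L^2$ inequality give
$$\mathbb E\max_\ell Y_\ell(t)\sim\sqrt{2kv(t)/\pi}\qquad(kv(t)\to\infty).\tag{9}$$
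For an interval $W$ of length $p$ and $t'\in W$, we also have
$$\mathbb E\max_\ell\sup_{t\in W}|Y_\ell(t)-Y_\ell(t')|^2\le Ckp.\tag{10}$$
This follows by applying Doob's inequality in $\ell$, and then to the martingale $(Y_k(t)-Y_k(t'))/(1-|t-t'|)$ on either side of $t'$. Intervals longer than $1/2$ are split first. The same bound holds for $K_n(t)-nt$, with $n$ in place of $k$.

**Proof of (a).** Fix $\eta$ as in Subsection 2.1. Terms $O(\cdot)$ and $o(\cdot)$ may depend on $\eta$, $\alpha$ and $P$, but not on the tests. Put
$$J_0:=\{j:W_j\cap\mathcal T_0\ne\emptyset\},\qquad J_1:=\{j\notin J_0:W_j\cap\mathcal T\ne\emptyset\}.$$
By concavity, $G(t_j)\ge e^{-2\eta}\sqrt{kv_j}$ for $j\in J_0$. Hardy's inequality therefore gives
$$k|J_0|=O\Big(\int_0^1G^2/v^2\Big)=O(C_k^2).\tag{11}$$

*Step 1: envelopes.* Let $\mathcal G$ be the event on which the following three conditions hold:

1. $|K_n(t)-nt|\le\frac n2\max\{v(t),1/k\}$ for all $t$.
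2. $\frac kn|K_n(t)-nt|\le\eta\sqrt{kv_j}$ for all $j\in J_0$ and $t\in W_j$.
3. The smallest and the largest of $\xi_1,\ldots,\xi_N$ are among the first $n$.

Applying (10) on dyadic scales from both endpoints shows that the first condition fails with probability $O(k/n)$. By (10) again, the second fails with probability $O(k|J_0|/n)$. The third fails with probability at most $2k/n$. Thus $\mathbb P(\mathcal G^c)=O(w^2)$.

Let $c:=\min_mc_m$ be attained at $m^*=n+\ell^*$. For $j\in J_0$ put
$$O_j:=\eta\sqrt{kv_j}+\max_\ell\sup_{t\in W_j}|Y_\ell(t)-Y_\ell(t_j)|,$$
$$M_j:=\max_\ell Y_\ell(t_j)+O_j,\qquad M_j':=-\frac n{m^*}Y_{\ell^*}(t_j)+O_j.$$
On $\mathcal G$, (8) gives $\max_\ell D_\ell\le M_j$ and $-D_{\ell^*}\le M_j'$ throughout $W_j$. Both variables have second moments $O(kv_j)$. By (9) and (10), eventually
$$\mathbb EM_j+1\le aG(t_j),\qquad\mathbb EM_j'+1\le bG(t_j)\qquad(j\in J_0),$$
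where $a:=\sqrt{2/\pi}+C\sqrt\eta$ and $b:=C\sqrt\eta$. Set $M_j=M_j'=0$ for $j\notin J_0$.

For $j\in J_1$ put
$$Z_j:=\Big\lfloor2\sup_{t\in W_j}\big(\max_\ell|Y_\ell(t)|+kv(t)\big)\Big\rfloor,$$
and let $Z_j:=0$ otherwise. Since $x+\frac12\le\lfloor2x\rfloor+1$ for $x\ge0$, on $\mathcal G$ we have $|D_\ell|\le Z_j+1$ throughout $W_j$ for $j\in J_1$.

Counting the optional observations in the relevant tail gives $\mathbb EZ_j\le Ckv_j$. So $Z$ is almost surely finitely supported. By (4),
$$\mathbb E\|Z\|=O\Big(\sum_{j\in J_1}k\sqrt{v_j}\Big)=o(C_k).$$
Here $J_1$ is eventually empty in the first case of the definition of $\kappa$, and the sum is $O(\sqrt{k\kappa})$ in the second.

Define
$$A_j:=\lfloor aG(t_j)+M_j-\mathbb EM_j\rfloor+Z_j,\qquad B_j:=-\lfloor bG(t_j)+M_j'-\mathbb EM_j'\rfloor-Z_j.$$
These sequences are finitely supported and independent of $(\xi,\omega)$. We have $A\ge0$, and $B_j\le0$ for $j\notin J_0$. On $\mathcal G$,
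$$A_j\ge\max_\ell D_\ell(t)-1,\qquad B_j\le D_{\ell^*}(t)+1\qquad(j\in\mathbb Z,\ t\in W_j\cap\mathcal T).\tag{12}$$

*Step 2: domination.* Work on $\mathcal G$, with both modified samples defined. After applying $F^{-1}$, the stochastic order of two empirical laws is decided by the counting functions on $\mathcal T$.

Let $y=\xi^A$. On each cell $I_j$, the function $K_n-K_y$ lies between $A_{j-1}$ and $A_j$. We claim that $K_{y^\uparrow}\le\frac nmK_m$ on $\mathcal T$ for all $m$.

* Where $0<K_y<n$, we have $K_{y^\uparrow}=K_y-1$, and (12) applies.
* Where $K_y=0$, the claim is trivial.
* Where $K_y=n$, we have $K_n=n$ because $A\ge0$. Condition 3 then gives $K_m=m$.

Similarly, $y=\xi^B$ satisfies $K_{y^\downarrow}\ge\frac n{m^*}K_{m^*}$ on $\mathcal T$. Only the case $K_y(t)=0$ needs comment. Since $\kappa\to\infty$, cells meeting $(0,1/k]$ have no endpoint with index in $J_0$. So $K_y\ge K_n$ on $(0,1/k]$. Condition 1 gives $K_n(1/k)>0$. Hence $K_y(t)=0$ implies $t<1/k$ and $K_n(t)=0$, and condition 3 gives $K_{m^*}(t)=0$.

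Let $u^+(y)$ be the probability over $\omega$ that $T$ exceeds $c$ at the empirical law of $F^{-1}(y^\uparrow)$. Define $u^-(y)$ in the same way from $y^\downarrow$. Monotonicity of $T$ now gives
$$\alpha_{n,k}\le\mathbb Eu^+(\xi^A)+\epsilon,\qquad\alpha\ge\mathbb Eu^-(\xi^B)-\epsilon,$$
where $\epsilon$ is the probability that $\mathcal G$ fails or a modified sample is undefined.

*Step 3: averaging.* Write
$$A=aG+A^\circ+R+Z,$$
where $G$ stands for the sequence $(G(t_j))$, $A^\circ:=M-\mathbb EM$, and $R$ is the rounding error. Jensen's inequality gives $\|G\|\le C_k$. By (4) and (11), $\mathbb E\|A^\circ\|^2=O(C_k^2)$. Since $|R_j|\le\min\{1,aG(t_j)\}$ and $G(t_j)\le2kv_j/\sqrt\kappa$, we have $\|R\|^2=O(k/\sqrt\kappa)=o(C_k^2)$.

If $s\le s_1+s_2$, then $\min\{s,s^2\}\le4s_1^2+2s_2$. Taking $s_1=\|A-Z\|/\sqrt n$ and $s_2=\|Z\|/\sqrt n$ shows that the error in Lemma 2.1, averaged over $A$, is $o(w)$. The same argument applies to $B$, so $\epsilon=o(w)$.

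In the linear term, $A^\circ$ contributes zero, being centred and independent of $\xi$. The contribution of $R+Z$ is $o(w)$ by (4). The sum $S_G$ has variance at most $w^2$, and by (7) its summands are bounded by $k/n=o(w)$. With $\beta^\pm:=\mathbb Eu^\pm(\xi)$, inequality (3) therefore yields
$$\alpha_{n,k}\le\beta^++awI(\beta^+)+o(w),\qquad\alpha\ge\beta^--bw-o(w).$$
Moreover $\beta^+-\beta^-\le\delta_n$. Bounding $I$ by its tangent at $\alpha$, we obtain
$$\alpha_{n,k}-\alpha\le aw\varphi(z)+(1+o(1))(\delta_n+bw)+o(w).$$
Since $\eta$ was arbitrary and $\sqrt{2/\pi}\,\varphi(z)=2\alpha h(\alpha)$, this proves (a).

**Proof of (b).** The measure $-G''$ on $(0,1)$ is finite and carried by $\mathcal T_0$. Up to a constant, $-G'$ is the mixture of the indicators $1_{(t,1]}$ under this measure, and $\int G\,d(-G'')=\|G'\|_2^2$. Approximating by finite sums and using (7), we find points $\tau_j\in\mathcal T_0$ and weights $a_j>0$ such that $r/\sigma\sim w$, where
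$$f:=\sum_ja_j1_{U_j},\qquad r:=\sum_ja_j\sqrt{kv(\tau_j)},\qquad\sigma:=\sqrt n\operatorname{sd}_P(f).$$
Here $U_j$ is an upper half-line with $1_{U_j}(X_i)=1\{\xi_i>\tau_j\}$ almost surely. Scale the weights so that $r=\sqrt w$. Then $\sigma\sim w^{-1/2}$. With $\Psi$ from Lemma 2.2 as auxiliary randomness, define the monotone functional
$$T(H):=\Psi\Big(\big(na_j(H(U_j)-P(U_j))\big)_j\Big).$$

The variable $T(F_m)$ has the law of
$$L_m:=\frac nm\sum_{i\le m}\big(f(X_i)-\mathbb Ef(X_1)\big)$$
plus an independent Gumbel variable. So critical values $c_m$ of exact level $\alpha$ exist.

The oscillation of $f$ is at most $\sum a_j\le r/\sqrt\kappa$. By the Berry–Esseen theorem, every $L_m$ is within Kolmogorov distance $O(w/\sqrt\kappa+k/n)=o(w)$ of $\mathrm N(0,\sigma^2)$. For $c:=\max_mc_m$ it follows that
$$c/\sigma\to z,\qquad\mathbb P(T(F_n)>c)=\alpha-o(w).$$
Replacing one observation changes $L_n$ by at most $r/\sqrt\kappa$, so the same approximation gives $\delta_n=o(w)$.

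Apply Lemma 2.2 conditionally on the data, with $d_j^\ell=a_jD_\ell(\tau_j)$. The variable
$$\Theta:=\frac kn\sum_ja_j|K_n(\tau_j)-n\tau_j|$$
has $L^2$ norm at most $r\sqrt{k/n}$. So for fixed $\eta>0$, we have $\Theta\le\eta r$ outside an event of probability $O(w^2)=o(1/\sigma)$. When $\Theta\le\eta r$, (8) gives
$$\Xi\ge\frac nN\sum_ja_j\max_\ell Y_\ell(\tau_j)-\eta r,\qquad R\le\sum_ja_j\max_\ell|Y_\ell(\tau_j)|+\eta r.$$
The two right-hand sides are independent of $(L_n,\Theta)$. The first has mean $(\sqrt{2/\pi}-\eta+o(1))r$ by (9), and the second has $L^2$ norm $O(r)$. Hence (6) yields
$$\mathbb P\Big(T(F_n)\le c<\max_mT(F_m)\Big)\ge\big(\sqrt{2/\pi}-\eta-o(1)\big)\varphi(z)\frac r\sigma-O\Big(\frac{r^2}\sigma\Big).$$
The last term is $o(w)$, and $\alpha_{n,k}\ge\mathbb P(\max_mT(F_m)>c)$. Letting $\eta\to0$ gives $\rho_{n,k}\ge(2h(\alpha)-o(1))w$. Part (a) gives the reverse inequality. $\square$

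### 2.4. Proof of Theorem 1.2

**(a)** The difference $\alpha_{n,k}-\alpha$ is the probability that some test rejects while $\psi_N=0$. Let $\tau$ be the first $m$ with $\psi_m=1$ and $\pi_m\ge\gamma$. Since $\pi_m(1-\pi_m)$ is a nonnegative supermartingale,
$$\mathbb P(\tau\le N,\psi_N=0)=\mathbb E(1-\pi_\tau)1\{\tau\le N\}\le\frac1\gamma\,\mathbb E\pi_\tau(1-\pi_\tau)1\{\tau\le N\}\le\frac V\gamma.$$
This gives the upper bound. Stopping instead at the first $m$ with $\psi_m=1$ and $\pi_m<\gamma$ gives the first lower bound. If $\psi_n$ and $\psi_N$ have equal levels, then
$$\mathbb P(\psi_n=1,\psi_N=0)=\tfrac12\mathbb P(\psi_n\ne\psi_N)\ge\tfrac12\mathbb E\min\{\pi_n,1-\pi_n\}\ge V/2.$$

**(b)** By orthogonality of martingale differences,
$$V=\sum_{m=n+1}^N\mathbb E\,\psi_N(\pi_m-\pi_{m-1}).$$
Fix $m$ and put $\ell:=N-m+1$. Given $\omega,X_1,\ldots,X_{m-1}$, consider the centred projections of $\psi_N$ on each of the remaining $\ell$ observations. They are orthogonal and, by symmetry, have equal variances. By Bessel's inequality, $\pi_m$ as a function of $X_m$ has variance at most $1/(4\ell)$.

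Now fix everything except $X_m$. Then $\psi_N=1_U(X_m)$ for an upper set $U$, and the conditional expectation of the $m$-th summand is $\operatorname{Cov}_P(1_U,\pi_m)$. With $p:=P(U)$, this covariance is at most $v(p)$, because $0\le\pi_m\le1$. By the Cauchy–Schwarz inequality, it is also at most $\sqrt{v(p)/(4\ell)}$.

The law of $p$ does not depend on $m$, and $\sum_{\ell\le k}(4\ell)^{-1/2}\le\sqrt k$. So for every centred $g$ admissible in (2),
$$V\le\mathbb E\mu_k(p)\le\mathbb E\,\psi_Ng(X_N)=\frac1N\,\mathbb E\,(\psi_N-\alpha)\sum_{i=1}^Ng(X_i).$$
The Cauchy–Schwarz inequality gives (b).

**(c)** The upper bound follows from the last display, (3), and the central limit theorem with uniform integrability.

For the lower bound, fix a family as in Lemma 1.1(a). Put $f:=\sum a_j1_{U_j}$, $\theta:=n^{-1/4}$, $\sigma:=\theta\sqrt n\operatorname{sd}_P(f)$, and
$$y_j:=\theta a_j\sum_{i\le N}\big(1_{U_j}(X_i)-P(U_j)\big).$$
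Choose $c$ so that the monotone test $\psi_N:=1\{\Psi(y)>c\}$ has exact level $\alpha$. Then $c/\sigma\to z$. If $y'$ results from drawing the last $k$ observations afresh, then
$$V=\mathbb P(\Psi(y)\le c<\Psi(y')).$$

Apply Lemma 2.2 with the single increment $y'-y$, so that $R=O(\theta)$. Condition on both versions of the last $k$ observations. The Berry–Esseen error for $L=\sum y_j$ is then uniformly $O(n^{-1/2})=o(1/\sigma)$. By (6),
$$V\ge\frac{\varphi(z)+o(1)}\sigma\,\theta\sum_ja_j\,\mathbb E(D_j)_+-O(\theta^2/\sigma),$$
where $D_j$ is the difference of two independent binomial variables with parameters $k$ and $P(U_j)$.

With $x:=kv(P(U_j))$, we have $\mathbb ED_j^2=2x$ and $\mathbb ED_j^4\le2x+12x^2$. Symmetry and Hölder's inequality give
$$\mathbb E(D_j)_+\ge\frac{(\mathbb ED_j^2)^{3/2}}{2(\mathbb ED_j^4)^{1/2}}\ge\frac x{\sqrt{1+6x}}\ge\frac{\mu_k(P(U_j))}{\sqrt7}.$$
Multiply the bound on $V$ by $\sqrt n$, let $n\to\infty$, and take the supremum in Lemma 1.1(a). $\square$

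### 2.5. Proof of Lemma 1.1

**(a)** Let $\mathcal K\subset L^2(P)$ be the closed convex hull of the functions $(1_U-P(U))/\mu_k(P(U))$ with $0<P(U)<1$. A function $g$ is admissible in (2) if and only if $\langle g,f\rangle\ge1$ for all $f\in\mathcal K$. Let $f_0$ be the point of $\mathcal K$ nearest to zero. Then $C_k\ge1/\|f_0\|$. If $f_0\ne0$, the function $f_0/\|f_0\|^2$ is admissible. So $C_k=1/\|f_0\|$ in every case. This is the assertion, since the nonzero finite convex combinations are dense in $\mathcal K$.

**(b)** Pass from $g$ to $H(t):=\operatorname{Cov}(g(X_1),1\{\xi_1>t\})$, and back by $g:=-\mathbb E(H'(\xi_1)\mid X_1=\cdot\,)$. This shows that
$$C_k=\inf\big\{\|H'\|_2:\ H(0)=H(1)=0,\ H\ge\mu_k\text{ on }\mathcal T\big\},\tag{13}$$
with $H$ absolutely continuous. The function $G_k$ is concave and Lipschitz, and $-G_k''$ is carried by $\mathcal T$. So every $H$ in (13) satisfies
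$$\int H'G_k'=\int H\,d(-G_k'')\ge\int G_k\,d(-G_k'')=\|G_k'\|_2^2.$$
Thus $G_k$ is a minimizer.

The minimum is largest when $\mathcal T=(0,1)$, which is the case of continuous $F$. Direct integration then gives $C_k^2=k^2/3$ for $k\le4$. For $k\ge4$ and $b:=\sqrt{1-4/k}$ it gives
$$\frac{C_k^2}k=\frac12\log k+\log\frac{1+b}2+\frac b3+\frac4{3(1+b)}.$$
The sum of the last three terms is increasing in $b\in[0,1]$ and equals $1$ at $b=1$. The remaining assertions follow.

**(c)** We may assume that $P$ is uniform on $(0,1)^d$. Put
$$g^+(x):=\min\Big\{k,\ \sqrt k\prod_i(1-x_i)^{-1/2}\Big\},\qquad g^-(x):=-g^+(\mathbf 1-x),\qquad g^0(x):=\sum_i(2x_i-1).$$
These functions are nondecreasing. By Harris' inequality, they have nonnegative covariance with the indicator of any upper set $U$. Let $p:=P(U)$. The covariance of $2x_i-1$ with $1_U$ is the expected conditional variance of $1_U$ given the other coordinates. So the Efron–Stein inequality gives $\operatorname{Cov}(g^0,1_U)\ge v(p)$.

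Every $x\in U$ satisfies $\prod(1-x_i)\le p$, and $\int g^+\,dP\le2^d\sqrt k$. For $p\le1/2$ it follows that
$$\operatorname{Cov}(g^+,1_U)\ge\mu_k(p)-2^{d+1}\sqrt k\,v(p).$$
By reflection, the same holds for $g^-$ when $p\ge1/2$. Therefore $g^++g^-+2^{d+1}\sqrt k\,g^0$ is admissible. With $\Gamma$ a gamma variable of shape $d$,
$$\|g^\pm\|_2^2=k\,\mathbb E\min\{k,e^\Gamma\}=O(k\log^d(2k)).$$

For the lower bound, let $r:=\max\{1,\lfloor d^{-1}\log_2k\rfloor\}$. In (a) take
$$U_j:=\prod_i(1-2^{-j_i},1),\qquad a_j:=P(U_j)^{-1/2}\qquad(j\in\{1,\ldots,r\}^d).$$
The numerator is at least a constant times $r^d\sqrt k$. The squared denominator is at most $\big(\sum_{i,i'\le r}2^{-|i-i'|/2}\big)^d\le(6r)^d$.

**(d)** Let $\epsilon:=k^{-1/d}$ be small. For a unit vector $y$ with all $y_i\ge1/(2\sqrt d)$, let $U_y$ be the set of points $x$ of the ball with $x\ge y-\epsilon\mathbf 1$. This upper set contains the cube $[y-\epsilon\mathbf 1,y]$. Its points satisfy $\langle y,x-y\rangle\le0$, and hence $|x_i-y_i|\le2d\epsilon$ for all $i$.

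So $P(U_y)\asymp1/k$, and we can choose $M\asymp k^{1-1/d}$ disjoint sets of this form. With equal weights in (a), the numerator is of order $M$ and the denominator is $O(\sqrt{M/k})$. Thus $C_k$ is at least a constant times $\sqrt{Mk}\asymp k^{1-1/(2d)}$. $\square$

## References

[1] Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* **90**, 5–43.

[2] Bickel, P. J. and Lehmann, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Ann. Statist.* **3**, 1045–1069.

[3] de Haan, L. (1984). A spectral representation for max-stable processes. *Ann. Probab.* **12**, 1194–1204.

[4] Denisov, D., Tarasov, A. and Wachtel, V. (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

[5] Eldan, R., Kindler, G., Lifshitz, N. and Minzer, D. (2022). Isoperimetric inequalities made simpler. arXiv:2204.06686.

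[6] Feller, W. (1940). Statistical aspects of ESP. *J. Parapsychology* **4**, 271–298.

[7] Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.* **38**, 1672–1689.

[8] Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11**, 328–345.

[9] Keener, R. (2013). Improving Brownian approximations for boundary crossing problems. arXiv:1301.7625.

[10] Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* **118**, 485–510.

[11] Mattner, L. (2007). One optional observation inflates $\alpha$ by $100/\sqrt n$ per cent. arXiv:0710.5154.

[12] Mossel, E. and O'Donnell, R. (2003). On the noise sensitivity of monotone functions. *Random Structures Algorithms* **23**, 333–350.

[13] Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

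[14] Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* **58**, 527–535.

[15] Siegmund, D. (1986). Boundary crossing probabilities and statistical applications. *Ann. Statist.* **14**, 361–404.

[16] Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* **16**, 243–258.

[17] Woodroofe, M. and Takahashi, H. (1982). Asymptotic expansions for the error probabilities of some repeated significance tests. *Ann. Statist.* **10**, 895–908.
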